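# A Linear Iteration Bound for Dinkelbach's Algorithm on Matroids, Matchings and Two-Level Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract:** A 0-1 fractional programming problem asks for a vector $x$ in a feasible region $\Omega\subseteq\{0,1\}^n$ with the smallest ratio $cx/dx$, where $dx>0$ on $\Omega$. Dinkelbach's algorithm finds it by minimizing one linear function over $\Omega$ per iteration. In this paper, we fix $\Omega$ and ask how many iterations the worst real vectors $c$ and $d$ can force. Let $m$ be the dimension of the convex hull of $\Omega$. The answer is always at least $m+1$. We show that it is at most $9m+7$ when the hull is a two-level polytope, as for assignments, at most $18m+7$ for the common bases of two matroids, and at most $30m+7$ for the perfect matchings of a graph. The three bounds follow from one inequality, which relates the number of iterations to the chains of faces of the hull.

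## 1 0-1 Fractional Programming Problems on a Fixed Feasible Region

Ratio objectives such as cost per unit time have been studied over spanning trees, assignments, cuts and many other combinatorial families [2, 17]. Let $\Omega\subseteq\{0,1\}^n\setminus\{0\}$ be nonempty, and let $c,d$ be real vectors with $dx>0$ for all $x\in\Omega$. We consider the following problem and its subproblem:

$$
\begin{aligned}
\text{FP:}\quad&\text{minimize } cx/dx &&\text{subject to } x\in\Omega,\\
\text{Q}(\lambda)\text{:}\quad&\text{minimize } cx-\lambda\,dx &&\text{subject to } x\in\Omega.
\end{aligned}
$$

Constant terms in the ratio can be represented by a coordinate fixed at 1. The optimal value $z(\lambda)$ of Q($\lambda$) is a concave piecewise linear function whose root $\lambda^*$ is the optimal value of FP. Dinkelbach's algorithm [6] is Newton's method for this root.

For integer data of absolute value at most $M$, Matsui, Saruwatari and Shigeno [14] bounded the number of iterations by $\mathrm O(\log(nM))$. They then discussed two examples, matroid bases and assignments. For matroids they obtained a second bound, $\mathrm O(n^2)$, which does not depend on the data, by counting the break points of $z$.

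This suggests treating the number of iterations as an invariant of the feasible region. Let $I(\Omega)$ be its maximum over all admissible real $c,d$, all starting values and all ways of breaking ties. *How does $I(\Omega)$ depend on the structure of $\Omega$, and what is it for a given matroid or a given graph?*

Counting break points does not settle this. A matroid of rank $\rho$ gives $\mathrm O(n\rho^{1/3})$ of them [5], and that order is attained [9]. For assignments their number can be superpolynomial [1, 15].

Another approach ignores the structure of $\Omega$. Radzik [16, 17] showed that $I(\Omega)$ is polynomial in $n$, and Wang, Yang and Zhang [18] improved his bound to $\mathrm O(n^2\log n)$. Dadush, Koh, Natura and Végh [4] obtained $\mathrm O(n\log n)$ for a modified algorithm with a look-ahead step. The closest structural result known to us is Radzik's bound for maximum mean-weight cuts, which is linear in the number of arcs [16].

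Write $P=\operatorname{conv}\Omega$ and $m=\dim P\le n$. We define an affine invariant $\Lambda(\Omega)$ from the chains of faces of $P$, and prove

$$
m+1\ \le\ I(\Omega)\ \le\ 6m+3\log_2\Lambda(\Omega)+7 .
$$

We then show that $\log\Lambda(\Omega)=\mathrm O(m)$ for two-level polytopes, common bases of two matroids, and perfect matchings. This determines $I(\Omega)$ within an absolute constant factor for every individual feasible region in these classes, including both examples of [14]. The algorithm is not modified, and no signs are assumed for the entries of $c$ and $d$.

## 2 Description of the Algorithm and the Invariant

**Dinkelbach's Algorithm**

**Step 1:** Choose $\lambda^1\ge\lambda^*$ and put $r=1$.

**Step 2:** Let $x^r$ be any optimal solution of Q($\lambda^r$).

**Step 3:** If $z(\lambda^r)=0$, return $x^r$. Otherwise put $\lambda^{r+1}=cx^r/dx^r$, increase $r$, and repeat Step 2.

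Suppose that the algorithm stops in iteration $k$. Put $h_r=-z(\lambda^r)$ and $g_r=dx^r$. For $r<k$ we have $h_r>0$ and $\lambda^r-\lambda^{r+1}=h_r/g_r$. The inequality $(c-\lambda^rd)x^{r+1}\ge-h_r$ can be rewritten as Radzik's inequality [16]:

$$
\frac{h_{r+1}}{h_r}+\frac{g_{r+1}}{g_r}\le1. \tag{1}
$$

Hence $h_r$ and $g_r$ are nonincreasing, and $h_{r+1}g_{r+1}\le h_rg_r/4$.

Next we describe the invariant. All faces below are nonempty faces of $P$, including $P$ itself. The vertices of $P$ are exactly the points of $\Omega$. For a face $F$, let $L(F)$ be the linear span of $F-F$. Let $\|\cdot\|$ be the norm on $L(P)$ with unit ball $P-P$.

Let $H$ be a facet of a face $F$, and take any $x'\in H$. There is a unique linear function $\sigma_{F,H}$ on $L(F)$ which vanishes on $L(H)$ and satisfies

$$
\min\{\sigma_{F,H}(x-x'):x\in\Omega\cap(F\setminus H)\}=1 .
$$

The *level* of the pair is

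$$
\ell(F,H)=\max\{\sigma_{F,H}(y):y\in L(F),\ \|y\|\le1\}\ \ge1 .
$$

For faces $G\subseteq F$, put

$$
\Lambda(F,G)=\max\prod_{j=1}^{p}\bigl(1+\ell(G_{j-1},G_j)\bigr),
$$

where the maximum is over chains $F=G_0\supset\dots\supset G_p=G$ in which each face is a facet of the preceding one. Thus $\Lambda(F,F)=1$, and $\Lambda(F,G)\ge2$ if $G\ne F$. Joining chains gives

$$
\Lambda(F,H)\,\Lambda(H,G)\le\Lambda(F,G)\qquad(G\subseteq H\subseteq F). \tag{2}
$$

Finally, let $\Lambda(\Omega)=\max_{x\in\Omega}\Lambda(P,\{x\})$. A chain of the above kind from $P$ to a vertex is called a *flag*.

## 3 Analysis of Dinkelbach's Algorithm

We follow the smallest face containing all the remaining iterates. Goemans, Gupta and Jaillet [10] use ring families generated by iterates in a similar way for submodular line search.

We measure a linear function $w$ on a face $F$ by the seminorm

$$
N_F(w)=\max\{wy:y\in L(F),\ \|y\|\le1\}.
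$$

Note that $|wx-wx'|\le N_F(w)$ for $x,x'\in F$.

For $G\subseteq F$, let $\Gamma(F,G)$ be the cone of feasible directions of $F$ at a relative interior point of $G$. It consists of the $u\in L(F)$ with $\sigma_{F,H}(u)\ge0$ for every facet $H$ of $F$ containing $G$. If one of these inequalities is an equality for $u\in\Gamma(F,G)$, then $u\in\Gamma(H,G)$ for that facet $H$.

**Lemma 1** *Let $G\subseteq F$ be faces and put $\Lambda=\Lambda(F,G)$. Suppose that $x'\in G$ and $wx'\le\min_Pw+\gamma$. Then every $u\in\Gamma(F,G)$ satisfies*

$$
wu\ge-\|u\|\bigl((\Lambda-1)\gamma+\Lambda N_G(w)\bigr).
$$

**Proof.** We use induction on $\dim F-\dim G$. If $F=G$, then $u\in L(G)$ and the claim holds by definition.

Otherwise, choose a vertex $x$ of $F$ outside $G$. Some facet of $F$ contains $G$ but not $x$. Hence there is a largest $\tau\ge0$ such that $u'=u-\tau(x-x')$ lies in $\Gamma(F,G)$. For some facet $H\supseteq G$ with $x\notin H$, we have $\sigma_{F,H}(u')=0$, so $u'\in\Gamma(H,G)$.

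Put $\ell=\ell(F,H)$ and $\Lambda'=\Lambda(H,G)$. Since $\sigma_{F,H}(x-x')\ge1$, we have $\tau\le\ell\|u\|$ and $\|u'\|\le(1+\ell)\|u\|$. Also $w(x-x')\ge-\gamma$. The induction hypothesis gives

$$
\begin{aligned}
wu&\ge-\ell\|u\|\gamma-(1+\ell)\|u\|\bigl((\Lambda'-1)\gamma+\Lambda'N_G(w)\bigr)\\
&=-\|u\|\Bigl(\bigl((1+\ell)\Lambda'-1\bigr)\gamma+(1+\ell)\Lambda'N_G(w)\Bigr).
\end{aligned}
$$

The claim follows from $(1+\ell)\Lambda'\le\Lambda$. //

**Lemma 2** *Let $F$ be the smallest face containing a face $G$ and a vertex $x$. Suppose that $x'\in G$ and that both $wx$ and $wx'$ are at most $\min_Pw+\gamma$. Then*

$$
N_F(w)+\gamma\le\Lambda(F,G)^3\bigl(N_G(w)+\gamma\bigr).
$$

**Proof.** We may assume $F\ne G$, so that $\Lambda=\Lambda(F,G)\ge2$. Take $y\in L(F)$ with $\|y\|\le1$.

No facet $H$ of $F$ contains both $G$ and $x$. Thus every facet $H\supseteq G$ has $\sigma_{F,H}(x-x')\ge1$, while $\sigma_{F,H}(y)\le\ell(F,H)\le\Lambda$. It follows that

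$$
u=x-x'-y/\Lambda\in\Gamma(F,G),\qquad\|u\|\le1+1/\Lambda .
$$

By Lemma 1 and $w(x-x')\le\gamma$,

$$
wy\le\Lambda\gamma+(\Lambda+1)\bigl((\Lambda-1)\gamma+\Lambda N_G(w)\bigr).
$$

Therefore $wy+\gamma\le\Lambda(\Lambda+1)(N_G(w)+\gamma)$, and $\Lambda(\Lambda+1)\le\Lambda^3$. //

Adding one vertex to a face may raise its dimension by many units. Lemma 2 controls $w$ in all the new directions at once.

We now return to the algorithm, and assume $k\ge2$. Let $F_r$ be the smallest face containing $x^r,\dots,x^k$. Then $F_1\supseteq\dots\supseteq F_k=\{x^k\}$. Write $N_r=N_{F_r}$ and $\Lambda_r=\Lambda(F_r,F_{r+1})$. For $r<k$, define

$$
\begin{aligned}
A_r&=g_r+N_r(d),\\
B_r&=h_r+\min_{\mu\le\lambda^r}\bigl\{N_r(c-\mu d)+(\lambda^r-\mu)g_r\bigr\},\\
\Psi_r&=\frac{A_rB_r}{g_rh_r}\ \ge1 .
\end{aligned}
$$

The minimum is attained because $g_r>0$. Put $\Psi_k=1$.

**Lemma 3** *If $1\le r<k$, then $\Psi_r\le4\Lambda_r^6\Psi_{r+1}$.*

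**Proof.** Define $A'$ and $B'$ like $A_r$ and $B_r$, with $N_{r+1}$ in place of $N_r$. We apply Lemma 2 with $F=F_r$, $G=F_{r+1}$, $x=x^r$ and $x'=x^{r+1}$.

For $w=d$ we may take $\gamma=g_r$. For $w=c-\mu d$ with $\mu\le\lambda^r$, we have $\min_Pw\ge-h_r$, and both $wx^r$ and $wx^{r+1}$ are at most $(\lambda^r-\mu)g_r$. So we may take $\gamma=h_r+(\lambda^r-\mu)g_r$. Consequently

$$
A_r\le\Lambda_r^3A',\qquad B_r\le\Lambda_r^3B' .
$$

It remains to show that $A'B'/(g_rh_r)\le4\Psi_{r+1}$. If $r=k-1$, then $N_{r+1}=0$ and the left side equals 1.

Let $r<k-1$, let $\mu$ attain the minimum in $B_{r+1}$, and put

$$
t=\lambda^{r+1}-\mu,\qquad\nu=N_{r+1}(d),\qquad
\theta=\max\Bigl\{1,\frac{\min\{g_r,\nu\}}{g_{r+1}}\Bigr\}.
$$

Both $\mu$ and $\lambda^{r+1}$ are candidates in the minimum defining $B'$. We have $(\lambda^r-\lambda^{r+1})g_r=h_r$ and $N_{r+1}(c-\lambda^{r+1}d)\le N_{r+1}(c-\mu d)+t\nu$. The better candidate therefore gives

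$$
B'\le2h_r+N_{r+1}(c-\mu d)+t\min\{g_r,\nu\}\le2h_r+\theta(B_{r+1}-h_{r+1}).
$$

Since $h_{r+1}\le h_r$, this implies $B'/h_r\le2\theta B_{r+1}/h_{r+1}$. On the other hand,

$$
\theta\,\frac{A'}{g_r}=\theta\Bigl(1+\frac{\nu}{g_r}\Bigr)\le2\Bigl(1+\frac{\nu}{g_{r+1}}\Bigr)=\frac{2A_{r+1}}{g_{r+1}} .
$$

This is clear if $\theta=1$. Otherwise each of $\theta$ and $\theta\nu/g_r$ is at most $\nu/g_{r+1}$. Multiplying the two estimates completes the proof. //

Lemma 3 limits how far $\Psi$ can fall in one iteration. The next lemma shows that it grows geometrically while the face stays the same.

**Lemma 4** *If $a<b<k$ and $F_a=F_b$, then $\Psi_{a+1}\le6\cdot4^{-(b-a-1)}\Psi_b$.*

**Proof.** The case $b=a+1$ is trivial. Let $b\ge a+2$, and write $N=N_a=\dots=N_b$. Since $g_{a+1}-g_b\le N(d)$, we have $A_{a+1}\le2A_b$.

Let $\mu$ attain the minimum in $B_b$, and put $w=c-\mu d$. Then

$$
(\lambda^{a+1}-\mu)g_a=wx^a\le N(w)+wx^b\le N(w)+(\lambda^b-\mu)g_b\le B_b .
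$$

As $\mu\le\lambda^b\le\lambda^{a+2}$, it follows that

$$
h_{a+1}=(\lambda^{a+1}-\lambda^{a+2})g_{a+1}\le(\lambda^{a+1}-\mu)g_{a+1}\le B_b .
$$

Using the same $\mu$ in $B_{a+1}$, we obtain

$$
B_{a+1}\le h_{a+1}+N(w)+(\lambda^{a+1}-\mu)g_{a+1}\le3B_b .
$$

Finally, (1) gives $g_bh_b\le4^{-(b-a-1)}g_{a+1}h_{a+1}$. //

Divide $\{1,\dots,k-1\}$ into maximal intervals on which $F_r$ is constant. There are at most $m+1$ of them. If $[a,b]$ is such an interval and $a<b$, then $\Lambda_a=1$, and Lemmas 3 and 4 give

$$
\Psi_a\le384\cdot4^{-(b-a+1)}\Psi_b .
$$

This also holds when $a=b$. One more use of Lemma 3, with $4\cdot384<4^6$, yields

$$
\Psi_a\le4^{6-(b-a+1)}\Lambda_b^6\,\Psi_{b+1}.
$$

We multiply over all the intervals and use (2):

$$
1\le\Psi_1\le4^{6(m+1)-(k-1)}\Lambda(\Omega)^6 .
$$

Taking logarithms proves the following theorem.

**Theorem 5** *Every nonempty $\Omega\subseteq\{0,1\}^n\setminus\{0\}$ satisfies $I(\Omega)\le6m+3\log_2\Lambda(\Omega)+7$.*

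A term linear in $m$ is needed for every feasible region.

**Theorem 6** *For every such $\Omega$, there are integer vectors $c,d$, with $dx>0$ on $\Omega$, for which every run from a sufficiently large $\lambda^1$ takes at least $m+1$ iterations.*

**Proof.** The cone generated by $\Omega$ is pointed and has dimension $p\ge m$. Choose faces $K_1\subset\dots\subset K_p$ of this cone with $\dim K_j=j$, and put $\Omega_j=\Omega\cap K_j$. By induction we construct $c,d$ with two properties:

* On $\Omega_j$ we have $dx>0$ and $0\le cx/dx\le3j-2$.
* Every run on $\Omega_j$ from $\lambda^1\ge3j-1$ takes at least $j+1$ iterations.

For $j=1$, take $c=d=(1,\dots,1)$.

Given $c,d$ for $j$, call the points of $\Omega_{j+1}\setminus\Omega_j$ *new*. Choose an integer vector $s$ with $sx=0$ on $\Omega_j$ and $sx>0$ at new points. Put $c'=c+3j\tau s$ and $d'=d+\tau s$. For a large integer $\tau$, every new point satisfies

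$$
3j-1\le\frac{c'x}{d'x}\le3j+1,\qquad d'x>(3j+2)\max_{y\in\Omega_j}dy .
$$

For $\lambda\ge3j+2$, a new point has value at most $-\lambda\,d'x/(3j+2)$ in Q($\lambda$), whereas $y\in\Omega_j$ has value at least $-\lambda\,dy$. Hence the first iterate is new.

The optimal solutions of FP on $\Omega_{j+1}$ lie in $\Omega_j$, so there is a first $r\ge2$ with $x^r\in\Omega_j$. We have $\lambda^r\ge3j-1$, because $\lambda^r$ is the ratio of a new point. All later parameters are at most $3j-2$, where new points have positive value and are not chosen. Thus iterations $r,r+1,\dots$ form a run on $\Omega_j$, and the total is at least $j+2$. //

Multiplying $c$ and $d$ by a common large integer does not change any run. Hence the lower bound also holds for the starting value $n\max_i|c_i|$ proposed in [14].

## 4 Discussions

It remains to estimate the levels. Let $H$ be a facet of $F$, and let $f$ be an affine function which is integer on $\Omega$, constant on $H$, and not constant on $F$. On $L(F)$, its linear part is a nonzero integer multiple of $\sigma_{F,H}$. Therefore

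$$
\ell(F,H)\le\max\{|f(x)-f(x')|:x,x'\in P,\ x-x'\in L(F)\}. \tag{3}
$$

We also use the fact that every inequality description of $P$ contains an inequality which is tight on $H$ but not on $F$.

We begin with assignments. A polytope is *two-level* if each facet-defining function takes only two values on its vertices [11].

**Theorem 7** *Suppose that $P$ is described within its affine hull by inequalities $f_i\ge0$, where each $f_i$ takes values in $\{0,1,\dots,q\}$ on $\Omega$. Then*

$$
I(\Omega)\le\bigl(6+3\log_2(q+1)\bigr)m+7 .
$$

*In particular, $I(\Omega)\le9m+7$ if $P$ is two-level.*

**Proof.** By (3), every level is at most $q$. So $\Lambda(\Omega)\le(q+1)^m$, and Theorem 5 applies. //

The case $q=1$ includes every integral polytope given by equations and the bounds $0\le x\le1$. Examples are assignments, paths in acyclic networks, and totally unimodular systems of equations. By the clique description [3], it also includes the stable sets of a perfect graph, with an extra coordinate fixed at 1.

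For matroids and nonbipartite matchings, a single level can be large. We show that the product along a flag is nevertheless small. Write $x(U)=\sum_{i\in U}x_i$.

**Lemma 8** *Consider a list of sets of coordinates, called blocks, such that each block $U$ has $|U|\ge2$ and $x(U)$ is constant on $P$. Put $t=\sum_U(|U|-2)$. Suppose that along every flag $G_0\supset\dots\supset G_m$ the list can be updated as follows: at step $j$, one block is split into two parts $U',U''$, where $x(U')$ is constant on $G_j$ but not on $G_{j-1}$. Then $\Lambda(\Omega)\le2^{2m+t}$.*

**Proof.** By induction, every block present before step $j$ has constant sum on $G_{j-1}$. So $y(U')=-y(U'')$ for $y\in L(G_{j-1})$, and both parts are nonempty. Let their sizes be $a_j\le b_j$. Since $P-P\subseteq[-1,1]^n$, (3) gives $\ell(G_{j-1},G_j)\le a_j$.

Step $j$ multiplies the product of all block sizes by

$$
\frac{a_jb_j}{a_j+b_j}\ge\frac{a_j}{2}\ge\frac{1+a_j}{4}.
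$$

At the end, the sizes of the parts of an initial block of size $s$ have product at most $2^{s-1}\le s\,2^{s-2}$. Hence the product of all block sizes grows by a factor of at most $2^t$ in total. This gives $\prod_j(1+a_j)\le4^m2^t$. //

**Theorem 9** *If $\Omega$ consists of the characteristic vectors of the common bases of two matroids, then $I(\Omega)\le18m+7$. In particular, this holds for the bases of one matroid.*

**Proof.** Let $E$ be the ground set, and let $\rho_1,\rho_2$ be the rank functions. By Edmonds' theorem [8], $P$ is described by $x(S)\le\rho_i(S)$ for $S\subseteq E$ and $x(E)=\rho_i(E)$, for $i=1,2$. For each $i$, the sets tight on a given face are closed under union and intersection.

For each matroid we keep a chain $\emptyset=T_0\subset\dots\subset T_p=E$ of sets tight on the current face. Initially we take maximal such chains for $P$. Let $E'$ be the set of coordinates which are not constant on $P$. The blocks are the nonempty sets $(T_j\setminus T_{j-1})\cap E'$ from both chains. Each initial block has constant sum on $P$, and hence at least two elements. For $S\subseteq E$, put $S_j=(S\cap T_j)\cup T_{j-1}$, so that

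$$
x(S)=\sum_j\bigl(x(S_j)-x(T_{j-1})\bigr). \tag{4}
$$

If $S$ is tight on $P$, then so is $S_j$, and maximality gives $S_j\in\{T_{j-1},T_j\}$. Thus the equations of the two initial chains determine the affine hull of $P$. If there are $q$ initial blocks, it follows that $m\ge|E'|-q$. Hence $t=2|E'|-2q\le2m$.

Now pass from a face $F$ to a facet $H$. In one of the matroids, some set $S$ is tight on $H$ but not on $F$. By (4), some $x(S_j)$ is not constant on $F$. This $S_j$ is tight on $H$, and inserting it into the chain splits one block as Lemma 8 requires. Therefore $\Lambda(\Omega)\le2^{4m}$, and Theorem 5 applies. //

**Theorem 10** *If $\Omega$ consists of the characteristic vectors of the perfect matchings of a graph, then $I(\Omega)\le30m+7$.*

**Proof.** Assume $m\ge1$. We first reduce the graph by operations which preserve $P$ up to affine isomorphism, and hence preserve $m$ and $\Lambda(\Omega)$. Parallel edges are allowed.

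Delete the edges that lie in no perfect matching, and the components consisting of one edge. If a node has degree two and two distinct neighbours, contract its two edges. The neighbours are not adjacent, and the degree equations recover the two lost coordinates. After repeating this, each component is a pair of parallel edges or has minimum degree at least three.

Consider a component with $v'$ nodes and $e'$ edges, whose polytope has dimension $m'$. The two-ear theorem [13, Section 5.4] states that a connected graph in which every edge lies in a perfect matching can be built from a single edge, by steps which attach one or two odd paths at their ends and preserve this property.

Each step raises the dimension of the polytope. Indeed, the old perfect matchings extend without using the first edge of a new path, and some new perfect matching uses that edge. There are $e'-v'+1$ paths in all, so $e'-v'+1\le2m'$. For both kinds of component this gives $e'\le6m'$. Hence the reduced graph $(V,E)$ has $|E|\le6m$.

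Let $\delta(S)$ be the set of edges leaving $S\subseteq V$, and let $E(S)$ be the set of edges inside $S$. By Edmonds' theorem [7], $P$ is described by the degree equations, $x\ge0$, and $x(\delta(S))\ge1$ for odd $|S|$. On $P$ we have $x(\delta(S))=|S|-2x(E(S))$.

Two sets *overlap* if they meet and neither contains the other, and a family is *laminar* if no two members overlap. Along a flag we keep a laminar family $\mathcal L$ of odd sets tight on the current face, initially empty. On passing from $F$ to a facet $H$, we choose an edge set $U$ such that $x(U)$ is constant on $H$ but not on $F$.

*Case (i).* Some coordinate $x_f$ vanishes on $H$ but not on $F$. Take $U=\{f\}$.

*Case (ii).* There is no such coordinate. Then some odd set $S$ is tight on $H$ but not on $F$. Choose one that overlaps the fewest members of $\mathcal L$.

Suppose that it overlaps $T\in\mathcal L$. Let $(S_1,S_2)=(S\cap T,S\cup T)$ if $|S\cap T|$ is odd, and $(S_1,S_2)=(S\setminus T,T\setminus S)$ otherwise. Both sets are odd, and for a suitable edge set $J$,

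$$
x(\delta(S))+x(\delta(T))=x(\delta(S_1))+x(\delta(S_2))+2x(J).
$$

So $S_1$ and $S_2$ are tight on $H$, and $x(J)=0$ on $H$. By the assumption of this case, $x(J)=0$ on $F$ as well. Hence one of $S_1,S_2$ is not tight on $F$.

Neither set overlaps $T$, and each $R\in\mathcal L$ that overlaps one of them also overlaps $S$. This is the usual uncrossing fact [12], checked in the three cases $R\subseteq T$, $R\supseteq T$ and $R\cap T=\emptyset$. It contradicts the choice of $S$. Thus we may add $S$ to $\mathcal L$ and take $U=E(S)$.

The chosen sets $U$, together with $E$, form a laminar family of edge sets. From each member, remove the members properly contained in it, and take the nonempty remainders as blocks. Adding a new set $U$ splits only the block of the smallest earlier member containing $U$. One part is $U$ with its earlier submembers removed, and the sum over this part is constant on $H$ but not on $F$.

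Lemma 8 therefore applies with the single initial block $E$. It gives $\Lambda(\Omega)\le2^{2m+|E|}\le2^{8m}$, and Theorem 5 completes the proof. //

Together with Theorem 6, these results show that $I(\Omega)=\Theta(m+1)$ for two-level polytopes, common bases and perfect matchings. On a graph with $e$ edges, Dinkelbach's algorithm therefore finds a minimum ratio spanning tree, assignment or perfect matching in $\mathrm O(e)$ iterations. The worst case is $\Theta(v^2)$ for spanning trees and perfect matchings of the complete graph on $v$ nodes, and for $v\times v$ assignments. For integer data, the matroid bound $\mathrm O(\min\{n^2,\log(nM)\})$ of [14] becomes $\mathrm O(\min\{n,\log(nM)\})$ and extends to all three classes. We have not determined the best constants.
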